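# The Exact Measurement Threshold of Joint Basis Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study the recovery of a signal in $\mathbb C^n$ that is $k_1$-sparse in time and $k_2$-sparse in frequency, $k_1\le k_2$, by minimizing a weighted sum of the two $\ell_1$ norms. Oymak and Hassibi showed that $O(k_2\log\log n)$ Gaussian measurements recover a fixed signal with periodic supports. We show that $O(k_1\log(ek_2/k_1))$ measurements recover all jointly sparse signals at once, with no assumption on the supports. We then determine the leading constant. For sublinear sparsity the threshold is $k_1\Gamma(k_2/k_1)$, where $\Gamma$ is explicit, $\Gamma(1)\approx1.607$ and $\Gamma(\rho)\sim\log\rho$. Below this threshold no weight recovers a signal that is flat on both supports, such as a Dirac comb. The results hold for every pair of orthonormal bases with coherence $O(n^{-1/2})$.*

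**Keywords:** basis pursuit, compressed sensing, joint sparsity, phase transition, message passing

## I. Introduction

Basis Pursuit (BP) needs $\Theta(k\log(n/k))$ Gaussian measurements to recover a $k$-sparse vector. When $x$ is sparse in two bases $U_1,U_2$, Oymak and Hassibi [1] proposed Joint Basis Pursuit,
$$\min_{\hat x}\ \|U_1\hat x\|_1+\lambda\|U_2\hat x\|_1\quad\text{s.t.}\quad A\hat x=Ax.\qquad\text{(JBP)}$$
Two questions motivate this paper.

- Does the number of measurements needed by JBP depend on $n$ at all?
- Where exactly is its phase transition, and which $\lambda$ attains it?

**Background:** The main theorem of [1] concerns the time and frequency bases and a fixed signal with periodic supports. It assumes $k_1\le n/\log n$ and $k_1\le k_2\le k_1\log^\alpha n$ with $\alpha<1$. It gives recovery from $O(k_2\log\log n)$ measurements, and from $O(k_2)$ when $k_2\ge k_1\log\log n$. We know of no later improvement. On the converse side, the bounds for simultaneously structured models in [2], [3], [4] give a requirement of order $k_1$ for flat signals. For real measurements, [5] locates the transition at the statistical dimension of the descent cone, but this quantity does not appear to have been evaluated for JBP.

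**Contributions:** We close this gap. The correct order is $k_1\log(ek_2/k_1)$, so the second norm replaces $n$ by $k_2$ in the bound for BP. Our guarantee needs no periodicity, is uniform over signals, and matches our converse in the leading constant.

Several ideas are borrowed. Clipping a vector in one basis and passing the excess to the other is the construction of [1]. We iterate it with the correction used in orthogonal and vector approximate message passing [6], [7]. State evolution for real structured matrices was established in [8], [9], [10]. We prove the complex version that we need, using tree expansions as those works do, together with the small-contraction principle of [11]. We also use Gaussian widths and Maurey's empirical method as in [12], and Milman's net argument [13].

## II. Problem Setup

After a change of basis, $U_1=I$ and $U_2=U$ is unitary. Put $\mu=\max_{j,l}|U_{jl}|$ and $K=\mu\sqrt n\ge1$. The Discrete Fourier Transform (DFT) has $K=1$. We write $(\lambda_1,\lambda_2)=(1,\lambda)$ with $\lambda>0$. Given $1\le k_1\le k_2\le n$, let $\Sigma$ be the set of $x\in\mathbb C^n$ such that $U_ix$ has at most $k_i$ nonzero entries for $i=1,2$. JBP *recovers* $x$ if $x$ is its unique minimizer.

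The matrix $A\in\mathbb C^{m\times n}$ and the vector $g\in\mathbb C^n$ have i.i.d. $\mathcal{CN}(0,1)$ entries. We use the real inner product $\langle y,z\rangle=\mathrm{Re}(z^*y)$ and the width $\omega(B)=\mathbb E\sup_{w\in B}\langle g,w\rangle$. Soft thresholding is $\eta_a(y)=(|y|-a)_+\,\mathrm{sgn}(y)$, applied entrywise. Both $\eta_a$ and $\mathrm{id}-\eta_a$ are odd and 1-Lipschitz. The letters $C,c$ denote positive absolute constants, and $o_P,O_P$ refer to bounds in probability.

Two standard facts will be used.

**(F1)** A real $L$-Lipschitz function $F$ of $g$ satisfies $\mathbb P(|F-\mathbb EF|>s)\le2e^{-s^2/L^2}$. The maximum of $N$ centered such functions has expectation at most $L\sqrt{\log N}$.

**(F2)** If $B$ lies in the centered ball of radius $r$ and $s\ge1$, then with probability at least $1-2e^{-s^2}$,
$$\sup_{w\in B}\big|\|Aw\|_2-\sqrt m\|w\|_2\big|\le C(\omega(B)+sr).$$
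This is [14, Theorem 1.4], applied to the two real Gaussian maps $w\mapsto\sqrt2\,\mathrm{Re}(Aw)$ and $w\mapsto\sqrt2\,\mathrm{Im}(Aw)$.

**Remark:** Lemmas stated without proof are proved in the appendix.

### A. Recovery Conditions for JBP

Let $\tau_k(y)$ be the $\ell_1$ norm of $y$ after its $k$ largest entries are deleted. Set $\Lambda=\sqrt{k_1}+\lambda\sqrt{k_2}$ and
$$T=\Big\{w:\sum_i\lambda_i\|U_iw\|_1\le1\Big\},\qquad \mathcal W=\Big\{w:\|w\|_2=1,\ \sum_i\lambda_i\tau_{k_i}(U_iw)\le\Lambda\Big\}.$$

**Lemma II.1 (Null Space Condition).** *We have $\mathcal W\subseteq2\Lambda T$. If $x\in\Sigma$, $w\ne0$, and the cost of $x+w$ is at most that of $x$, then $w/\|w\|_2\in\mathcal W$. Hence JBP recovers every $x\in\Sigma$ if $Aw\ne0$ for all $w\in\mathcal W$.*

*Proof.* Any $k_i$ entries of $U_iw$ have $\ell_1$ norm at most $\sqrt{k_i}\|w\|_2$, which gives the inclusion. Splitting along the support of $U_ix$ gives
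$$\|U_i(x+w)\|_1-\|U_ix\|_1\ge\tau_{k_i}(U_iw)-\sqrt{k_i}\|w\|_2.$$
Multiply by $\lambda_i$ and add. ∎

We may therefore assume that $\mathcal W$ is nonempty. The next lemma says that scales well above $n^{-1/2}$ contribute little to the width of $T$. For $R\ge1$ put
$$\kappa=\frac K{\min(1,\lambda)},\qquad\chi(R)=\frac{\kappa\log(eR)}R.$$

**Lemma II.2.** *For every $R\ge1$ there is a map $\pi:T\to T$ with $\|w-\pi w\|_2\le R/\sqrt n$ and the following property. If $X\in\mathbb C^n$ is an odd $L$-Lipschitz function of $g$, and $\Phi:\mathbb C^n\to\mathbb C^n$ is 1-Lipschitz with $\Phi(0)=0$, then*
$$\mathbb E\sup_{w\in T}\langle X,\Phi(\pi w)\rangle\le CL\chi(R).\tag{1}$$

Writing $w=\pi w+(w-\pi w)$, we see that every odd 1-Lipschitz $r=r(g)$ satisfies
$$\mathbb E\sup_{w\in T}\langle r,w\rangle\le C\chi(R)+R\,(\mathbb E\|r\|_2^2/n)^{1/2}.\tag{2}$$
On $2\Lambda T$ we use the rescaled map $\tilde\pi w=2\Lambda\,\pi(w/(2\Lambda))$. It moves points by at most
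$$d=2\Lambda R/\sqrt n.$$
The role of a dual certificate is played by a splitting of $g$.

**Lemma II.3.** *Suppose $g=u_1+U^*u_2+r$, where each $u_i$ is an odd $L$-Lipschitz function of $g$ with $\|u_i\|_\infty\le\lambda_ia$. Then, for every $R\ge1$,*
$$\omega(\mathcal W)\le\Lambda\Big[a(1+5d^{2/3})+CL\chi(R)+2\,\mathbb E\sup_{w\in T}\langle r,w\rangle\Big].$$

*Proof.* Let $\delta=d^{2/3}$ and $\Phi_i(w)=\eta_{\delta/\sqrt{k_i}}(U_iw)$. For $w\in\mathcal W$ write
$$\langle u_i,U_iw\rangle=\langle u_i,U_iw-\Phi_i(w)\rangle+\langle u_i,\Phi_i(w)-\Phi_i(\tilde\pi w)\rangle+\langle u_i,\Phi_i(\tilde\pi w)\rangle.$$
Since $\|U_iw-\Phi_i(w)\|_1\le\tau_{k_i}(U_iw)+\delta\sqrt{k_i}$, the first terms add up to at most $a(1+\delta)\Lambda$.

On $2\Lambda T$, the vector $\Phi_i$ has at most $2\Lambda\sqrt{k_i}/(\lambda_i\delta)\le2\Lambda^2/(\lambda_i^2\delta)$ nonzero entries. Also $\|\Phi_i(w)-\Phi_i(\tilde\pi w)\|_2\le d$. By Cauchy–Schwarz, each second term is at most $2a\Lambda d/\sqrt\delta=2a\Lambda\delta$.

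The third terms have expected supremum at most $C\Lambda L\chi(R)$ by (1). Finally, bound $\langle r,w\rangle$ using $\mathcal W\subseteq2\Lambda T$. ∎

## III. Main Results

We first define the threshold. For $Z\sim\mathcal{CN}(0,1)$ and $\theta>0$, let
$$Q(\theta)=\mathbb E|\eta_\theta(Z)|=\int_\theta^\infty e^{-s^2}ds,$$
$$P(\theta)=\mathbb E\,\bar Z\eta_\theta(Z)=e^{-\theta^2}-\theta Q(\theta),\qquad V(\theta)=\mathbb E|\eta_\theta(Z)|^2=P(\theta)-\theta Q(\theta).$$
The function $P$ decreases strictly from 1 to 0.

**Definition III.1.** For $p\in(0,1)$ put $p_1=p$, $p_2=1-p$, $\theta_i=P^{-1}(p_i)$, $V_i=V(\theta_i)$ and $v_i=V_i-p_i^2$. Let
$$\Delta=p_1^2p_2^2-v_1v_2,\qquad\sigma_1^2=\frac{p_1^2V_2}\Delta,\qquad\sigma_2^2=\frac{p_2^2V_1}\Delta,\qquad a_i=\sigma_i\theta_i,\qquad b_i=\frac{\sigma_iQ(\theta_i)}{p_i}.$$
Define
$$\Gamma(\rho)=\min_{0<p<1}\,(a_1+a_2\sqrt\rho)^2.$$

Here $v_i=\mathbb E|\eta_{\theta_i}(Z)-p_iZ|^2$ lies in $[0,p_1p_2)$, so $\Delta>0$. Direct substitution gives
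$$\sigma_2^2=1+\sigma_1^2v_1/p_1^2,\qquad\sigma_1^2=1+\sigma_2^2v_2/p_2^2.\tag{3}$$

**Lemma III.1.** *For each $\rho\ge1$ some $p$ satisfies $b_2/b_1=\sqrt\rho$, and any such $p$ attains the minimum. On $[1,\infty)$ the function $\Gamma$ is positive and continuous, and $\Gamma(\rho)/\log\rho\to1$ as $\rho\to\infty$. Moreover $\Gamma(1)=\theta/Q(\theta)$, where $P(\theta)=1/2$.*

Asymptotic statements refer to sequences with $n\to\infty$ and
$$K=O(1),\qquad k_2\to\infty,\qquad k_2\log(ek_2/k_1)=o(n),\qquad k_2/k_1\to\rho\in[1,\infty].\tag{4}$$
The last condition can always be arranged by passing to a subsequence. We write
$$M=k_1\Gamma(k_2/k_1).$$

**Theorem III.1.** *JBP recovers all $x\in\Sigma$ simultaneously in each of the following cases.*

- *(a) For any $n,U,k_1,k_2$, take $\lambda=\sqrt{k_1/k_2}$ and $m\ge Ck_1\log(eKk_2/k_1)$. The probability of success is at least $1-2e^{-cm}$.*
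- *(b) Under (4), take $m\ge(1+\varepsilon)M$ for a fixed $\varepsilon>0$. If $\rho<\infty$, take $\lambda=a_2/a_1$ with $p$ as in Lemma III.1. If $\rho=\infty$, take $\lambda$ as in (8) below. The probability of success tends to 1.*

**Remark:** For a nonzero signal, the hypotheses of [1] imply the first three conditions of (4), because $k_1k_2\ge n$ by the uncertainty principle. Since $k_1\log(ek_2/k_1)\le k_2$, part (a) removes the factor $\log\log n$. It also improves the second bound of [1] from $O(k_2)$ to $o(k_2)$.

### A. Signals with Flat Supports

Call $x$ *flat* if, for $i=1,2$, the vector $U_ix$ has exactly $k_i$ nonzero entries, all of equal modulus. For the DFT, flat signals exist whenever $k_1\mid n$, $k_2\mid n$ and $n\mid k_1k_2$.

To see this, put $q=k_1k_2/n$ and $c_j=\exp(\pi\mathrm i\,j(j+q)/q)$. This chirp has period $q$ and zero autocorrelation at nonzero shifts modulo $q$, so its $q$-point DFT has constant modulus. Place $c_j$ at position $jn/k_1$ for $0\le j<k_1$, and zeros elsewhere. The resulting signal has a DFT supported on the multiples of $k_1/q=n/k_2$, with constant modulus there. These signals have periodic supports in the sense of [1], and $q=1$ gives the Dirac comb.

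### B. Converse Results

**Theorem III.2.** *Assume (4), fix $\varepsilon\in(0,1)$, and let $1\le m\le(1-\varepsilon)M$. Let $x\ne0$ be deterministic with $\|U_ix\|_1\ge\sqrt{k_i}\|x\|_2$ for $i=1,2$, as holds for flat signals. With probability tending to 1 there is an $\hat x$ with*
$$A\hat x=Ax,\qquad\|U_i\hat x\|_1\le(1-\varepsilon/2)\|U_ix\|_1\quad(i=1,2).$$

Thus JBP fails for every $\lambda$, even one chosen with knowledge of $A$ and $x$. Whenever flat signals exist, $M$ is the exact threshold both for each flat signal and for the whole class $\Sigma$. We do not claim that $M$ measurements are necessary for every individual signal in $\Sigma$.

## IV. Proof of Theorems III.1 and III.2

We first construct a nearly optimal splitting of $g$, together with a vector $z$ that certifies its optimality. The splitting will give recovery, and $z$ will give the converse.

### A. Construction of $u_1,u_2,z$

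Fix $p\in(0,1)$ and assume $\mu\to0$. Put $\psi_i(y)=\eta_{a_i}(y)/p_i-y$. For $Y\sim\mathcal{CN}(0,\sigma_i^2)$,
$$\mathbb E\,\bar Y\psi_i(Y)=0,\qquad\mathbb E|\psi_i(Y)|^2=\sigma_i^2v_i/p_i^2.\tag{5}$$
Let $g'$ be an independent copy of $g$, and define
$$\xi^0=g+\sqrt{\sigma_1^2-1}\,g',\qquad\zeta^t=U(g+\psi_1(\xi^t)),\qquad\xi^{t+1}=g+U^*\psi_2(\zeta^t).\tag{6}$$

**Lemma IV.1.** *Fix $t\ge0$, and let $J$ be an independent uniform index in $\{1,\dots,n\}$. The pair $(\xi^t_J,\xi^{t+1}_J)$ converges in law, with second moments, to a circular Gaussian pair whose variances both equal $\sigma_1^2$. The same holds for $(\zeta_J^t,\zeta_J^{t+1})$ with $\sigma_2^2$.*

**Lemma IV.2.** *There are random vectors $u_1,u_2,z$ with*
$$\|u_i\|_\infty\le a_i,\qquad\mathbb E\|g-u_1-U^*u_2\|_2^2=o(n),\qquad\mathbb E\|z\|_2^2=O(n),$$
*such that $\|U_iz\|_1/n\to b_i$ and $\langle g,z\rangle/n\to a_1b_1+a_2b_2$ in probability.*

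*Proof.* We first show that (6) contracts. Let $(Y,Y')$ be a circular Gaussian pair with variances $\sigma_i^2$ and correlation $\varrho\in\mathbb C$. Since $\psi_i$ commutes with phase rotations, its complex Hermite expansion has only terms of bidegree $(s+1,s)$. Let $e_s$ be their squared $L^2$ norms. Mehler's formula and the inequality $1-|\varrho|^{2s}\mathrm{Re}\,\varrho\le(2s+1)(1-\mathrm{Re}\,\varrho)$ give
$$\mathbb E|\psi_i(Y)-\psi_i(Y')|^2=2\sum_se_s(1-|\varrho|^{2s}\mathrm{Re}\,\varrho)\le\alpha_i\,\mathbb E|Y-Y'|^2.$$
Here $\alpha_i=\sigma_i^{-2}\sum_s(2s+1)e_s=\frac12\mathbb E\|\nabla\psi_i(Y)\|_F^2$, and $\nabla$ is the real $2\times2$ Jacobian.

The matrix $\nabla\eta_{a_i}(y)$ vanishes for $|y|<a_i$. For $|y|>a_i$ it is symmetric with eigenvalues $1$ and $1-a_i/|y|$. Integration by parts gives $\frac12\mathbb E\,\mathrm{tr}\nabla\eta_{a_i}(Y)=p_i$, so $\frac12\mathbb E\|\nabla\eta_{a_i}(Y)\|_F^2<p_i$. Hence $\alpha_i<1/p_i-1$, and so $\alpha_1\alpha_2<1$.

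By Lemma IV.1 and unitarity, the limits $D_t=\lim_n\mathbb E\|\xi^{t+1}-\xi^t\|_2^2/n$ satisfy $D_{t+1}\le\alpha_1\alpha_2D_t$. Therefore $D_t\to0$.

Now put $h=\xi^{t+1}-\xi^t$ and
$$z_1=\eta_{a_1}(\xi^t)/p_1,\quad z_2=\eta_{a_2}(\zeta^t)/p_2,\quad u_1=\xi^t-p_1z_1,\quad u_2=\zeta^t-p_2z_2.$$
Then $\|u_i\|_\infty\le a_i$ and $\langle u_i,z_i\rangle=a_i\|z_i\|_1$. From (6),
$$z_1=\xi^t+U^*\zeta^t-g,\qquad U^*z_2=z_1+h,\qquad g=u_1+U^*u_2+p_2h.$$
For fixed $t$, Lemma IV.1 gives $\mathbb E\|z_i\|_1/n\to b_i$ and $\mathbb E\|z_1\|_2^2/n\to V_1V_2/\Delta$. Also $\|z_i\|_1/n$ is an $O(n^{-1/2})$-Lipschitz function of $(g,g')$, so it converges in probability by (F1).

Let $t=t_n\to\infty$ slowly enough that these limits persist and $\mathbb E\|h\|_2^2=o(n)$. Take $z=z_1$. Then $\|Uz\|_1=\|z_2\|_1+o_P(n)$ and $\langle g,z\rangle=a_1\|z_1\|_1+a_2\|z_2\|_1+o_P(n)$. ∎

### B. Probabilistic Analysis

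Gordon's comparison theorem, the usual route to sharp constants, concerns real matrices. We use the following form of Milman's argument instead.

**Lemma IV.3.** *Let $B\subset\mathbb C^n$ be nonempty and lie in a centered ball of radius $r\to0$. Put $h_B(y)=\sup_{w\in B}\langle Aw,y\rangle$. Then*
$$\max_{\|y\|_2=1}|h_B(y)-\omega(B)|=o_P(\sqrt m+\omega(B)).$$

*Proof.* Fix $\delta\in(0,1/2)$ and a $\delta$-net of the sphere with at most $(3/\delta)^{2m}$ points. For a unit vector $y$, $A^*y$ has the law of $g$. By (F1), $|h_B-\omega(B)|\le\delta\sqrt m$ on the net, except with probability at most $2(3/\delta)^{2m}e^{-\delta^2m/r^2}\to0$.

Let $H$ be the maximum of $|h_B|$ on the sphere. By sublinearity $h_B$ is $H$-Lipschitz, so $H\le\omega(B)+\delta\sqrt m+\delta H$. The deviation on the sphere is therefore at most $\delta\sqrt m+\delta H\le2\delta(\sqrt m+\omega(B))$. ∎

#### 1) Proof of Theorem III.1(a)

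Take $R=(K/\lambda)^2$, $a=\sqrt{2\log R}$ and $r=\eta_a(g)$. Then $\|g-r\|_\infty\le a$, $\mathbb E\|r\|_2^2\le ne^{-a^2}=n/R^2$ and $\chi(R)\le2$. By (2), $\omega(T)\le a+C$. Since $\Lambda=2\sqrt{k_1}$,
$$\omega(\mathcal W)\le2\Lambda\,\omega(T)\le C\sqrt{k_1\log(eKk_2/k_1)}.$$
By (F2) with $s=\sqrt{cm}$, we have $\|Aw\|_2\ge\sqrt m/2$ on $\mathcal W$ with the stated probability. Apply Lemma II.1. ∎

#### 2) Proof of Theorem III.1(b)

We claim that $R=R_n$ can be chosen so that
$$\omega(\mathcal W)\le(1+o(1))\sqrt M,\qquad\Lambda\chi(R)=o(\sqrt M),\qquad d\to0.\tag{7}$$

**Case 1: $\rho<\infty$.** Here $\lambda$ is constant and $a_1\Lambda\sim\sqrt M$. Taking $R=(n/k_2)^{1/4}$ gives $\chi(R)\to0$ and $d\to0$.

To obtain a Lipschitz splitting, fix $\gamma\in(0,1)$ and project $(g,0,0)$ onto the symmetric convex set
$$\{(u_1+U^*u_2,\ \gamma u_1,\ \gamma u_2):\ \|u_i\|_\infty\le a_i\}.$$
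The projection and its residual are odd and 1-Lipschitz. So the resulting $u_i$ are odd and $\gamma^{-1}$-Lipschitz, and $r=g-u_1-U^*u_2$ is odd and 1-Lipschitz. Comparing with the point supplied by Lemma IV.2,
$$\mathbb E\|r\|_2^2\le\gamma^2(a_1^2+a_2^2)n+o(n).$$
Apply Lemma II.3 with $a=a_1$ and the above $R$. Bound its last term by (2), with $\gamma^{-1/2}$ in place of $R$. This gives
$$\limsup_n\ \omega(\mathcal W)/\Lambda\le a_1+O\big(\sqrt\gamma\log(e/\gamma)\big).$$
Letting $\gamma\to0$ proves (7).

**Case 2: $\rho=\infty$.** Put $\ell=\log(k_2/k_1)$, so that $M\sim k_1\ell$. Choose
$$\nu=\max\{\ell^{-1},(k_2\ell/n)^{1/8}\},\qquad\lambda=\nu\sqrt{k_1/k_2},\qquad R=\nu^{-2}\sqrt{\ell k_2/k_1}.\tag{8}$$
Then $\nu\to0$, $\Lambda\sim\sqrt{k_1}$ and $2\log R\sim\ell$. Moreover $\chi(R)=O(\nu\sqrt\ell)$ and $d^2=O(k_2\ell/(n\nu^4))\to0$.

Take $a=\sqrt{2\log R}$, $r=\eta_a(g)$, $u_1=g-r$ and $u_2=0$. By (2), $\mathbb E\sup_T\langle r,w\rangle\le C\chi(R)+1=o(\sqrt\ell)$. Lemma II.3 with $L=1$ now proves (7).

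**Conclusion.** Let $B_0=\tilde\pi(\mathcal W)$ and $B_1=\{w-\tilde\pi w:w\in\mathcal W\}$. By (1) and (7), $\omega(B_0)=o(\sqrt M)$. The points of $B_0$ have norm within $d$ of 1. So (F2) with $s=m^{1/4}$ gives $\|A\tilde\pi w\|_2\ge(1-o_P(1))\sqrt m$, uniformly on $\mathcal W$.

The set $B_1$ has radius at most $d\to0$, and $\omega(B_1)\le\omega(\mathcal W)+\omega(B_0)\le(1+o(1))\sqrt M$. By Lemma IV.3, $\|A(w-\tilde\pi w)\|_2\le\sqrt M+o_P(\sqrt m)$, uniformly on $\mathcal W$. Hence
$$\inf_{w\in\mathcal W}\|Aw\|_2\ge\sqrt m-\sqrt M-o_P(\sqrt m).\tag{9}$$
The right side is positive with probability tending to 1. Apply Lemma II.1. ∎

#### 3) Proof of Theorem III.2

Normalize $\|x\|_2=1$ and let
$$B=\{z:\ \|z\|_1\le\sqrt{k_1},\ \|Uz\|_1\le\sqrt{k_2},\ \|z\|_2\le(k_2/n)^{1/4}\}.$$
We claim that $\omega(B)\ge(1-o(1))\sqrt M$. Since $0\in B$, it suffices to find a random $\tilde z$ that lies in $B$ with probability tending to 1 and has $\langle g,\tilde z\rangle\ge(1-o_P(1))\sqrt M$.

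If $\rho<\infty$, take $p$ with $b_2=b_1\sqrt\rho$ and $z$ from Lemma IV.2. Put $\tilde z=z/\max_i(\|U_iz\|_1/\sqrt{k_i})$. The denominator is $(1+o_P(1))nb_1/\sqrt{k_1}$. Thus $\|\tilde z\|_2=O_P(\sqrt{k_1/n})$ and
$$\langle g,\tilde z\rangle=(1+o_P(1))\sqrt{k_1}(a_1+a_2\sqrt\rho)=(1+o_P(1))\sqrt M.$$

If $\rho=\infty$, let $s=\lceil nk_1/k_2\rceil$. Put $\tilde z_j=\mathrm{sgn}(g_j)\sqrt{k_1}/s$ on the $s$ largest entries of $g$, and zero elsewhere. Then $\|\tilde z\|_1=\sqrt{k_1}$, $\|\tilde z\|_2\le\sqrt{k_2/n}$ and $\|U\tilde z\|_1\le\sqrt n\|\tilde z\|_2\le\sqrt{k_2}$. For fixed $\delta\in(0,1)$, the number of $j$ with $|g_j|^2\ge(1-\delta)\ell$ is binomial with mean $ne^{-(1-\delta)\ell}\ge se^{\delta\ell}/2$. It exceeds $s$ with probability tending to 1, and then $\langle g,\tilde z\rangle\ge\sqrt{(1-\delta)k_1\ell}$. This proves the claim.

The compact convex set $AB$ has support function $h_B$. By Lemma IV.3 it contains a centered ball of radius $(1-o_P(1))\sqrt M$. On the other hand, $\|Ax\|_2\le\sqrt{(1-\varepsilon)M}+O_P(1)$. Since $M\to\infty$ and $\sqrt{1-\varepsilon}<1-\varepsilon/2$, we get $Ax\in(1-\varepsilon/2)AB$ with probability tending to 1. ∎

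## V. Numerical Values

Solving $P(\theta)=1/2$ gives $\theta\approx0.5832$ and $\Gamma(1)\approx1.607$. So for the Dirac comb with $n=k^2$, the transition is at about $1.607k$ complex measurements, and $\lambda=1$ is optimal. The choice $p=1/4$ corresponds to $\rho\approx2.71$, $\lambda\approx0.37$ and $\Gamma(\rho)\approx2.49$.

The experiments in [1] use a real comb with $k\le32$. They report a slowly increasing ratio $m/k\le3/5$, which was read as consistent with $k\log\log k$ growth. We have not repeated them. For the complex program, our theorems show that the ratio at the transition converges to $\Gamma(1)$. It neither diverges nor stays below $3/5$.

## VI. Extension to Noisy Measurements

Suppose $x\in\Sigma$ and $\|y-Ax\|_2\le\beta$. Let $\hat x$ minimize the JBP cost subject to $\|A\hat x-y\|_2\le\beta$. Then $\|A(\hat x-x)\|_2\le2\beta$, and Lemma II.1 gives
$$\|\hat x-x\|_2\le\frac{2\beta}{\inf_{w\in\mathcal W}\|Aw\|_2}.$$
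In the setting of Theorem III.1(a), the error is at most $4\beta/\sqrt m$. In the setting of (b), it is at most $(2+o_P(1))\beta/(\sqrt m-\sqrt M)$ by (9). Both bounds are uniform over $x$ and the noise.

## References

[1] S. Oymak and B. Hassibi, "Recovering jointly sparse signals via joint basis pursuit," arXiv:1202.3531.

[2] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," arXiv:1212.3753.

[3] C. Mu, B. Huang, J. Wright and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," *ICML*, 2014.

[4] M. Kliesch, S. J. Szarek and P. Jung, "Simultaneous structures in convex signal recovery: revisiting the convex combination of norms," arXiv:1904.07893.

[5] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," arXiv:1303.6672.

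[6] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[7] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[8] R. Dudeja, Y. M. Lu and S. Sen, "Universality of approximate message passing with semi-random matrices," arXiv:2204.04281.

[9] T. Wang, X. Zhong and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, 2024.

[10] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[11] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.*, 2005.

[12] M. Rudelson and R. Vershynin, "Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements," arXiv:math/0602559.

[13] V. D. Milman, "A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies," *Funct. Anal. Appl.*, 1971.

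[14] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897.

[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

## VII. Appendix

### A. Proof of Lemma II.2

We first show that, for every $R\ge1$, there is a Euclidean $(R/\sqrt n)$-net $\mathcal N\subseteq T$ with
$$\log|\mathcal N|\le Cn\kappa^2R^{-4}\log^2(eR).\tag{10}$$
Put $q=2\log(eR)\ge2$ and $N_0=C_0\kappa^2qn/R^4$, where $C_0\ge1$ is a large constant. If $N_0<1$, every $w\in T$ satisfies $\|w\|_2^2\le\|w\|_1\|w\|_\infty\le\kappa/\sqrt n\le R^2/n$, and $\mathcal N=\{0\}$ works. Otherwise let $N=\lceil N_0\rceil\le2N_0$.

Each $w\in T$ is a convex combination of the $4n$ atoms $\sqrt2\lambda^{-1}\epsilon\,U^*e_j$, with $\epsilon\in\{\pm1,\pm\mathrm i\}$. Their entries have modulus at most $\sqrt2\kappa/\sqrt n$. Let $\hat w$ be the average of $N$ independent atoms drawn according to this combination. Hoeffding's inequality in each coordinate gives
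$$\mathbb E\|\hat w-w\|_q\le C\kappa n^{1/q-1/2}\sqrt{q/N}\le R^2n^{1/q-1}/32.$$
Assign to each $w$ an average that achieves this bound. The number of possible averages is at most $\binom{4n+N}N\le(5eR^4)^N$, because $n/N\le R^4$.

Suppose $w,w'$ are assigned the same average. Put $\vartheta=q/(2q-2)\in(1/2,1]$. Interpolation gives
$$\|w-w'\|_2\le\|w-w'\|_1^{1-\vartheta}\|w-w'\|_q^\vartheta\le\frac{\sqrt2}4\cdot\frac{R^{1+1/(q-1)}}{\sqrt n}\le\frac R{\sqrt n},$$
since $R^{1/(q-1)}\le e$. Choosing one point of $T$ for each average that is used proves (10).

Let $\mathcal N_j$ be such a net with parameter $2^jR$. Stop at the first $j\geq0$ with $2^jR\ge\sqrt n$, where we take the net $\{0\}$. Let $\pi$ map to a nearest point of $\mathcal N_0$, and link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j+1}$.

Then $\Phi(\pi w)$ is a sum of one increment per level. At level $j$ there are at most $|\mathcal N_j|$ increments, each of length at most $2^{j+1}R/\sqrt n$. Their inner products with $X$ are centered because $X$ is odd. By (F1) and (10),
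$$\mathbb E\sup_{w\in T}\langle X,\Phi(\pi w)\rangle\le CL\kappa\sum_{j\ge0}\frac{\log(e2^jR)}{2^jR}\le CL\chi(R).\qquad∎$$

### B. Proof of Lemma IV.1

Let $G\in\mathbb R^{4n}$ be the standard Gaussian vector formed by the real and imaginary parts of $\sqrt2g$ and $\sqrt2g'$. For a tensor $f\in(\mathbb C^{4n})^{\otimes k}$, define
$$\mathcal I(f)=\sum f_{j_1\dots j_k}:\!G_{j_1}\cdots G_{j_k}\!:,$$
where the colons denote the Wick product. We write $(f,h)$ for the Hermitian product, linear in $f$, and $h^\phi$ for $h$ with its slots permuted by $\phi$. We use three facts from [15, Chapters 3 and 5].

- **(W1)** $\mathbb E\,\mathcal I(f)\overline{\mathcal I(h)}=\sum_\phi(f,h^\phi)$ if the orders agree, and it is zero otherwise.
- **(W2)** $\mathcal I(f)\mathcal I(h)$ is the sum, over partial matchings between the slots of $f$ and of $h$, of $\mathcal I$ applied to the corresponding contraction of $f\otimes h$.
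- **(W3)** For each fixed $q\in[2,\infty)$, the $L^q$ and $L^2$ norms are equivalent on polynomials in $G$ of bounded degree, uniformly in $n$.

**Step 1: Admissible families.** For a nonempty proper set $S$ of slots, the *flattening* of $f$ along $S$ is the matrix whose rows are indexed by the slots in $S$. Let $[f]$ be the largest operator norm of a flattening, with $[f]=0$ in order one. Call a family $(f_j)_{j\le n}$ *admissible* if it is orthonormal and
$$[f_j]\le\mu\ \text{ for all }j,\qquad\Big[\sum_je_j\otimes f_j\Big]\le1.$$
Orthonormal families of order one are admissible, and so are conjugates of admissible families.

Let $f^1,\dots,f^r$ be admissible with $r\ge2$, and put $F_j=f_j^1\otimes\dots\otimes f_j^r$. The slots of one factor form a *block*. We claim that
$$\Big[\sum_jc_jF_j\Big]\le\|c\|_\infty.\tag{11}$$
Given $S$, there are two distinct blocks, say the first two, such that the first meets $S$ and the second meets $S^c$. The flattening of $F_j$ is $M_j\otimes M_j'\otimes M_j''$, where $M_j''$ comes from the remaining blocks and has norm at most 1.

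The block row $(M_1\cdots M_n)$ is a flattening of $\sum_je_j\otimes f^1_j$. The block column of the $M'_j$ is a flattening of $\sum_je_j\otimes f^2_j$. Both have norm at most 1. Now
$$\sum_jc_jM_j\otimes M'_j\otimes M''_j=\sum_j(M_j\otimes I\otimes I)(I\otimes I\otimes c_jM_j'')(I\otimes M'_j\otimes I)$$
is a block row times a block diagonal matrix times a block column. This proves (11).

It follows that $f_l=\sum_jU_{lj}F_j$ is admissible. Orthonormality follows from unitarity, and $[f_l]\le\mu$ follows from (11). For the last condition, apply (11) to $\sum_le_l\otimes f_l=\sum_j(Ue_j)\otimes F_j$. We denote this family by $UF$. The same holds for $U^*F$.

**Step 2: Covariances.** Call the product $F$ *balanced* if, for some $s\ge1$, it consists of $s+1$ families from a given class and $s$ conjugates of such families. Let $\mathcal F_1,\mathcal F_2$ be the smallest classes with these properties:

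- $\mathcal F_1$ contains the order-one families representing $g$ and $g'$, and $\mathcal F_2$ contains the one representing $Ug$.
- $UF\in\mathcal F_2$ for each balanced product $F$ from $\mathcal F_1$, and $U^*F\in\mathcal F_1$ for each balanced product $F$ from $\mathcal F_2$.

Each member is admissible and is given by a finite recipe that does not depend on $n$.

The vectors representing the entries of $g,g'$ span a subspace $E$ that is orthogonal to $\bar E$. Every slot of a member lies in $E$ or in $\bar E$, with exactly one more slot in $E$. Hence
$$(f_j,\bar h_l^{\,\phi})=0\tag{12}$$
for all members $f,h$ of equal order.

We claim that, for $f,h$ of equal order in the same class and any $\phi$,
$$\big((f_j,h_l^\phi)\big)_{j,l}=cI+\mathcal E,\qquad\|\mathcal E\|_F^2=o(n),\tag{13}$$
with $c\in\{0,1\}$ independent of $n$. We use induction on the order. Order one is immediate. Otherwise, say $f=UF$ and $h=UH$. The matrix in (13) is then $U\Omega U^*$ with $\Omega_{jl}=(F_j,H_l^\phi)$, so it suffices to treat $\Omega$.

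Suppose $F$ and $H^\phi$ have the same partition into blocks. Then $\Omega$ is an entrywise product of lower-order matrices of the types (12) and (13), or their conjugates. All their entries have modulus at most 1, so the claim follows.

If the partitions differ, a block $S$ of one product splits a block of the other. By symmetry, let $S$ belong to $H^\phi$. The flattening of $H_l^\phi$ along $S$ has rank one and norm 1. That of $F_j$ has norm at most $\mu$, because one of its Kronecker factors does. Thus $|\Omega_{jl}|\le\mu$. Pairing $H_l^\phi$ with $\sum_jc_jF_j$ for suitable phases $c_j$, and using (11), also gives $\sum_j|\Omega_{jl}|\le1$. Hence $\|\Omega\|_F^2\le\mu n$, which proves (13).

**Step 3: Simple vectors are Gaussian.** A *simple vector of class $i$* has entries $X_j=\mathcal I(x_j)$, where $x_j=\sum_fc_ff_j$. The sum runs over finitely many $f\in\mathcal F_i$, with complex coefficients independent of $n$. By (W1), (12) and (13), we have $\mathbb EX_j^2=0$. Moreover, the variances $\varsigma_j=\mathbb E|X_j|^2$ are bounded and satisfy $\frac1n\sum_j|\varsigma_j-\varsigma|^2\to0$ for some constant $\varsigma$.

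Put $W_j^{\alpha,\beta}=\mathcal I(x_j^{\otimes\alpha}\otimes\bar x_j^{\otimes\beta})$, and expand $X_jW_j^{\alpha,\beta}$ by linearity and (W2). Consider a nonempty matching between a tensor $f_j$ and a product of admissible tensors. Its contraction has Euclidean norm at most $\mu$ in each of the following cases.

- Only some slots of $f_j$ are matched. Use $[f_j]\le\mu$.
- Some block of the product is only partly matched. The corresponding flattening of the product has norm at most $\mu$.
- All of $f_j$ is matched to two or more whole blocks. Then $f_j$ is paired with a tensor product of two unit tensors, and $[f_j]\le\mu$ applies.

The remaining matchings pair $f_j$ with one whole block, and they add up to covariances by (W1). Therefore, in $L^2$ and uniformly in $j$,
$$X_jW_j^{\alpha,\beta}=W_j^{\alpha+1,\beta}+\beta\varsigma_jW_j^{\alpha,\beta-1}+O(\mu).$$
The conjugate identity holds as well. Without the error term, these two recursions define the complex Hermite polynomials $H_{\alpha,\beta}(\cdot\,;\varsigma_j)$ of variance $\varsigma_j$. Induction with Hölder's inequality and (W3) gives $\|H_{\alpha,\beta}(X_j;\varsigma_j)-W_j^{\alpha,\beta}\|_{L^2}=O(\mu)$.

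For a sequence of random vectors define $\|y\|_{\rm av}=\limsup_n(\mathbb E\|y\|_2^2/n)^{1/2}$. Since $H_{\alpha,\beta}$ is polynomial in the variance, we obtain
$$\|H_{\alpha,\beta}(X;\varsigma)-W^{\alpha,\beta}\|_{\rm av}=0.\tag{14}$$
We have $\mathbb EW_j^{\alpha,\beta}=0$ for $\alpha+\beta>0$. Hence all moments of $X_J$ converge to those of $\mathcal{CN}(0,\varsigma)$. Simple vectors of one class form a complex linear space, so joint convergence follows from the Cramér–Wold theorem.

**Step 4: The iteration.** Let $\mathcal X_i$ be the closure of the simple vectors of class $i$ under $\|\cdot\|_{\rm av}$. For $y,y'\in\mathcal X_i$, approximation shows that $(y_J,y_J')$ converges to a circular Gaussian pair in the quadratic Wasserstein metric.

Suppose $y\in\mathcal X_1$ has limiting variance $\sigma_1^2$. By (5) and phase equivariance,
$$\psi_1=\sum_{s\ge1}c_sH_{s+1,s}(\cdot\,;\sigma_1^2)\quad\text{in }L^2(\mathcal{CN}(0,\sigma_1^2)).$$
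Given $\delta>0$, let $\tilde\psi$ be a finite truncation with error at most $\delta$. Choose a simple $X$ with $\|X-y\|_{\rm av}\le\delta$ and limiting variance exactly $\sigma_1^2$, which is possible by rescaling a closer approximation. Step 3 and the Lipschitz property of $\psi_1$ give $\|\psi_1(y)-\tilde\psi(X)\|_{\rm av}=O(\delta)$.

By (14), $\tilde\psi(X)$ is at distance zero from the finite sum $\sum_{s\ge1}c_sW^{s+1,s}$. The image of this sum under $U$ is a simple vector of class 2 whose terms have order at least 3. It is therefore uncorrelated with $Ug$.

Letting $\delta\to0$ shows that $U(g+\psi_1(y))\in\mathcal X_2$. By (5) and (3), its limiting variance is $1+\sigma_1^2v_1/p_1^2=\sigma_2^2$. The same argument applies with the classes exchanged. Since $\xi^0$ is simple with variance $\sigma_1^2$, induction gives $\xi^t\in\mathcal X_1$ and $\zeta^t\in\mathcal X_2$ with the stated variances. ∎

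### C. Proof of Lemma III.1

The ratio
$$\frac{b_2^2}{b_1^2}=\frac{Q(\theta_2)^2/V_2}{Q(\theta_1)^2/V_1}$$
is continuous in $p$ and equals 1 at $p=1/2$. As $p\to0$ the numerator tends to $\pi/4$. The denominator is at most $\mathbb P(|Z|>\theta_1)\to0$ by Cauchy–Schwarz. So the ratio takes every value $\rho\ge1$.

Fix $p$ with ratio $\rho$, and let $a_1',a_2'$ correspond to any other $p'$. Apply Lemma IV.2, whose proof does not use the present lemma, with $U$ the DFT. Take $z$ for $p$ and the splitting of $g$ for $p'$. Then
$$\langle g,z\rangle\le a_1'\|z\|_1+a_2'\|Uz\|_1+o_P(n).$$
Dividing by $nb_1$ gives $a_1+a_2\sqrt\rho\le a_1'+a_2'\sqrt\rho$. Hence $p$ is a minimizer and $\Gamma(\rho)>0$. As an infimum of affine functions of $\sqrt\rho\in(0,\infty)$, $\sqrt\Gamma$ is concave in $\sqrt\rho$ and therefore continuous.

At $p=1/2$ we have $V=\frac12-\theta Q$ and $\Delta=\frac1{16}-(\frac14-\theta Q)^2=\theta QV$. Thus $\sigma_i^2=1/(4\theta Q)$ and $\Gamma(1)=4\theta^2\sigma_i^2=\theta/Q$.

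Finally let $p\to0$. Then $\theta_1\to\infty$, $\theta_2\sim2p/\sqrt\pi$, $V_2\to1$ and $v_1\to0$. Also $v_2\le\mathbb E|\eta_{\theta_2}(Z)-Z|^2\le\theta_2^2$. Hence $\Delta\sim p^2$, $a_1\sim\theta_1$ and $a_2^2\sim4V_1/\pi$. Since $e^{-(\theta_1+1)^2}\le V_1\le e^{-\theta_1^2}$, we get $\log a_2^2\sim-\theta_1^2$.

Choosing $\theta_1^2=(1+\delta)\log\rho$ makes $a_2\sqrt\rho\to0$. As $\delta>0$ is arbitrary, $\limsup\Gamma(\rho)/\log\rho\le1$. A minimizer must then have $a_2^2=O(\rho^{-1}\log\rho)$. Since $a_2\ge\theta_2$ by (3), this forces $p\to0$, and hence $\theta_1^2\ge(1-o(1))\log\rho$. Therefore $\Gamma(\rho)\ge a_1^2\ge(1-o(1))\log\rho$. ∎
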